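\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newcommand{\RN}{\mathbb{R}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\id}{\mathrm{id}}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{\LARGE \bf Almost Global Formation Control by Periodic Feedback for Circular Mobile Robots that Occlude Each Other}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This letter studies formation control for $n\ge3$ labeled single-integrator robots in the plane that are opaque disks of a common, known radius. Each robot measures, in its own frame, only the bearings that bound the unoccluded part of each other robot. For every target in which the disks are disjoint, we construct a memoryless, time-periodic distributed control law that makes the target shape exponentially stable. From every collision-free start no two robots ever collide, and from almost every such start the team converges exponentially to the target. The robots share a clock and a sense of rotation, and exchange no messages. No rigidity, spacing, or visibility condition is imposed. The result is an existence theorem and gives no bound on the gains.
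\end{abstract}

\section{INTRODUCTION}
In formation control, a team of robots has to take up a prescribed shape although each member perceives only part of the team. What can be achieved depends on which quantities are sensed and on which robots sense each other \cite{Oh}.

On rigid graphs, distance-based gradient laws are locally exponentially stable \cite{Sun}; directed sensing is analyzed in \cite{Theran}, and global results for triangulated graphs are given in \cite{Chen}. Recently, rigidity has been traded for communication. With one scalar sent per edge direction of a fixed tree, \cite{Zhao} obtains almost global convergence without a common orientation. By also counting the turns of each edge, \cite{Bautista} obtains global convergence and keeps tree neighbors apart.

Other works take the size of the robots into account. Our starting point is the paper of Chan, Jayawardhana, and Garcia de Marina \cite{Chan}, where each robot is a disk and measures the two tangent bearings to each designated neighbor. Their main theorem states that a gradient law stabilizes a minimally and infinitesimally rigid target locally and exponentially, and the law prevents collisions between neighbors.

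All these results assume that the designated measurements are always available. Disks, however, hide one another, and simulations show that this degrades vision-based flocking \cite{Schilling}. For some targets the pairs that see each other form only a path, so no rigid graph can be sensed. Opaque disks have been studied in distributed computing, where patterns are formed in discrete steps using signal lights \cite{Bose,AlsaediL}, or using memory, randomization, and a rescaling of the pattern \cite{AlsaediM}. Those algorithms handle anonymous robots, which we do not, but they are given the exact position of every robot that is even partly visible.

Here we keep the robots and the bearing sensor of \cite{Chan} and let the disks block the view. The contribution is the following:
\textit{for every collision-free target of $n\ge3$ equal opaque disks, there is a memoryless periodic law that uses only the visible silhouettes, prevents collisions between all pairs, and gives exponential convergence from almost every collision-free start.}
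Compared with \cite{Chan}, the rigidity and visibility hypotheses are removed, convergence is almost global, and safety covers all pairs. Compared with \cite{Zhao,Bautista}, there are no messages, no internal states, and no permanently available links. The price is that the robots share a clock and a sense of rotation, know their radius, and react to every robot they see. Our law is not the gradient law of \cite{Chan}.

That time variation helps decentralized control goes back to \cite{Anderson}. Lie brackets were used for local formation stabilization in \cite{Suttner} and for overcoming missing links in distributed optimization in \cite{Michalowsky}. Under occlusion a robot cannot always tell whether its own reading of a distance is correct. We deal with this by showing that the occluded views jointly determine the shape, and by using commutators of motions that cancel exactly unless all views agree with a chosen shape.

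Section \ref{sec:pre} collects preliminaries. Section \ref{sec:setup} describes the sensing geometry and states the problem. The control law and the main theorem are in Section \ref{sec:design}, followed by examples in Section \ref{sec:ex} and conclusions in Section \ref{sec:con}.

\textit{Notation.}
The Euclidean norm is $\norm{\cdot}$, and $J$ is the counterclockwise rotation by $\pi/2$. For $p_1,\dots,p_n\in\RN^2$ we put $z_{ij}=p_j-p_i$, $d_{ij}=\norm{z_{ij}}$, and $g_{ij}=z_{ij}/d_{ij}$. A star marks values at the target. For a vector field $X$, $Xf$ is the derivative of $f$ along $X$ and $DX$ is the Jacobian. Integrals over directions are taken with respect to arc length. The letters $c$ and $C$ denote positive constants that may change from line to line. We fix a smooth $\kappa:[0,\infty)\to[0,1]$ with $\kappa=1$ on $[0,1]$ and $\kappa=0$ on $[2,\infty)$.

\section{PRELIMINARIES}\label{sec:pre}
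\subsection{Shape space}
The radius is our unit of length. The collision-free configurations form the set
\[
\CC=\{p\in\RN^{2n} : d_{ij}>2 \text{ for all } i\ne j\}.
\]
The \textit{shape} $x$ of $p$ is its class modulo translations and rotations. Putting $p_1=0$ and $p_2$ on the positive horizontal axis identifies the set $\MM$ of shapes with an open subset of $\RN^N$, $N=2n-3$, and $\CC$ with $SE(2)\times\MM$. Both $\CC$ and $\MM$ are connected: dilate two given configurations and join them by a sufficiently dilated path of distinct points.

\subsection{Graph theory}
A \textit{minimum spanning tree} (MST) of $p$ is a spanning tree on $\{1,\dots,n\}$ of least total length. Exchanging an edge shows, as in \cite{Toussaint}, that every edge $\{i,j\}$ of an MST satisfies
\begin{equation}\label{eq:lune}
\max\{d_{ik},d_{jk}\}\ge d_{ij}\quad\text{for all }k.
\end{equation}
Given a spanning tree, choose a reference edge at each vertex $k$. Let $y_k$ list the lengths of the tree edges at $k$ and the signed angles from the reference edge to the other ones. Altogether there are $n-1$ lengths and $n-2$ angles. These \textit{tree coordinates}, also used in \cite{Zhao,Bautista}, determine the shape and are smooth local coordinates on $\MM$. The length of an edge $\{i,j\}$ occurs in both $y_i$ and $y_j$.

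\subsection{Commutators and Morse functions}
We use two known facts.

(F1) \cite{Mauhart} Let $X$ be an iterated Lie bracket of smooth vector fields, with $l$ entries. Replace each entry by its time-$t$ flow and each bracket by the commutator $(\phi,\psi)\mapsto\psi^{-1}\circ\phi^{-1}\circ\psi\circ\phi$. The resulting map is $\id+t^lX+O(t^{l+1})$ in the $C^1$ norm on compact sets.

(F2) \cite[Thm.~8.1, index $0$, applied from both ends]{Milnor} Consider a compact connected manifold of dimension at least three whose boundary is the disjoint union of two nonempty closed manifolds. It has a Morse function with values in $[0,1]$, with these two parts as regular level sets $0$ and $1$, all of whose critical points are saddles.

\section{PROBLEM SETUP}\label{sec:setup}
There are $n\ge3$ robots. Robot $i$ occupies the closed unit disk $\mathcal D_i$ centered at $p_i$, moves according to
\begin{equation}\label{eq:dyn}
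\dot p_i=u_i,
\end{equation}
and carries an omnidirectional sensor at $p_i$. The directions of the rays from $p_i$ that meet $\mathcal D_j$ form a closed arc $A_{ij}$ with midpoint $g_{ij}$. Its length is the internal angle of \cite{Chan},
\[
\theta_{ij}=2\arcsin\frac1{d_{ij}}<\frac\pi3,\qquad \frac2{d_{ij}}\le\theta_{ij}\le\frac\pi{d_{ij}}.
\]
Let $I_{ij}\subset A_{ij}$ consist of the directions in which $\mathcal D_j$ is the first other disk to be hit. The ordered pair $(i,j)$ is \textit{clear} if $I_{ij}=A_{ij}$. Put $q_{ij}=d_{ij}^2-4>0$.

\begin{proposition}\label{prop:occ}
If a ray from $p_i$ meets $\mathcal D_k$ and afterwards $\mathcal D_j$, with $i,j,k$ distinct, then
\[
d_{ik}<d_{ij},\qquad d_{jk}<d_{ij},\qquad q_{jk}<q_{ij}^2/12 .
\]
\end{proposition}

\begin{proof}
Let the ray be the positive horizontal axis, with $p_i=0$, $p_k=(\alpha,\beta)$, and $p_j=(\alpha',\beta')$. Then $|\beta|,|\beta'|\le1$, and the disks cut out disjoint chords with midpoints $0<\alpha<\alpha'$. The products of the endpoints of these chords are $d_{ik}^2-1$ and $d_{ij}^2-1$, which gives the first inequality. Since $\alpha^2>4-\beta^2\ge3$,
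\begin{align*}
d_{ij}^2-d_{jk}^2&=2\alpha(\alpha'-\alpha)+\alpha^2-\beta^2+2\beta\beta'\\
&>2\sqrt3\,(\alpha'-\alpha)>0 .
\end{align*}
This is the second inequality, and it also gives $\alpha'-\alpha<q_{ij}/(2\sqrt3)$. The third follows from $q_{jk}\le(\alpha'-\alpha)^2$.
\end{proof}

\begin{proposition}\label{prop:arcs}
The following hold on $\CC$.
\begin{enumerate}
\item Each $I_{ij}$ is an arc or is empty.
\item Every edge of an MST is clear in both directions, and $(i,j)$ is clear if $j$ is a nearest robot to $i$.
\item Being clear is an open condition. Along a path of length $L$ in $\CC$, the set $I_{ij}$ changes by a set of measure at most $CL$, where $C$ depends only on $n$.
\end{enumerate}
\end{proposition}

\begin{proof}
By Proposition \ref{prop:occ}, $I_{ij}$ is obtained from $A_{ij}$ by removing the arcs $A_{ik}$ with $d_{ik}<d_{ij}$. These are longer than $A_{ij}$, so they remove only end pieces, proving 1). Claim 2) follows from Proposition \ref{prop:occ} and \eqref{eq:lune}.

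If $A_{ij}$ and $A_{ik}$ meet, then $d_{ij}\ne d_{ik}$. Hence, in a small ball around any configuration, any two arcs either stay disjoint or keep their order of depth. This gives openness. It also shows that, within this ball, a direction can enter or leave $I_{ij}$ only by entering or leaving some $A_{ik}$. The endpoints of $A_{ik}$ have bounded derivatives on $\CC$, which proves 3).
\end{proof}

Robot $i$ measures, in its own frame, the left and right end bearings $g_{ijL},g_{ijR}$ of every nonempty $I_{ij}$, together with the label $j$. It is not told whether $(i,j)$ is clear. We encode the measurement by
\[
m_{ij}=\tfrac12J(g_{ijR}-g_{ijL})=\tfrac12\int_{I_{ij}}v\,dv,
\]
with $m_{ij}=0$ if $j$ is hidden. This vector points to the middle of $I_{ij}$, and its norm is the sine of half the length of $I_{ij}$. Therefore
\begin{equation}\label{eq:m}
\norm{m_{ij}}\le\frac1{d_{ij}},\qquad m_{ij}=\frac{z_{ij}}{d_{ij}^2}\ \text{ if $(i,j)$ is clear}.
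\end{equation}
We call $m_i=(m_{ij})_{j\ne i}$ the \textit{view} of robot $i$. For configurations $p,p'$ with shapes $x,x'$, let
\[
\delta_i(x,x')=\min_{\Theta\in SO(2)}\norm{m_i(p)-(I_{n-1}\otimes\Theta)m_i(p')}.
\]
The next proposition takes the place of a rigidity hypothesis.

\begin{proposition}\label{prop:rigid}
Let $x^\nu,x\in\MM$. If $\delta_i(x^\nu,x)\to0$ for all $i$, then $x^\nu\to x$. In particular, the views determine the shape.
\end{proposition}

\begin{proof}
There are finitely many trees, so we may assume that one tree $\TT'$ is an MST of every $x^\nu$. Let $\TT$ be an MST of $x$. By \eqref{eq:m} and Proposition \ref{prop:arcs},
\[
\sum_{\TT'}\frac1{\Vert m^\nu_{ij}\Vert}=\sum_{\TT'}d^\nu_{ij}\le\sum_{\TT}d^\nu_{ij}\le\sum_{\TT}\frac1{\Vert m^\nu_{ij}\Vert}.
\]
In the limit, $\sum_{\TT'}d_{ij}\le\sum_{\TT'}\norm{m_{ij}}^{-1}\le\sum_{\TT}d_{ij}$. Thus $\TT'$ is an MST of $x$ as well, and its edges are clear at $x$ and at every $x^\nu$. By \eqref{eq:m}, its tree coordinates at $x^\nu$ converge to those at $x$.
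\end{proof}

Fix a target $p^\star\in\CC$ with shape $x^\star$. A \textit{local law} is a locally Lipschitz vector field $u=(u_1,\dots,u_n)$ on $\CC$ that vanishes at $p^\star$ and in which each $u_i$ is a function of $m_i$ commuting with rotations. Each robot can evaluate it in any right-handed frame. It induces a vector field on $\MM$, denoted by the same letter. A \textit{periodic law} is a finite sum $\sum_l\psi_l(t)u^l$ of local laws with smooth $1$-periodic coefficients.

\vspace{0.5\baselineskip}
\noindent\textbf{Formation Control Problem under Occlusion:}
Given $p^\star\in\CC$, find a periodic law for \eqref{eq:dyn} that achieves
\begin{itemize}
\item \textit{Collision avoidance:} $d_{ij}(t)>2$ for all pairs and all times, from every start in $\CC$;
\item \textit{Convergence:} $x^\star$ is exponentially stable, and $x(t)\to x^\star$ from almost every start in $\CC$.
\end{itemize}

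\section{PERIODIC CONTROL DESIGN}\label{sec:design}
Each period has two parts. In the first, a static law keeps the shape in a compact set. In the second, the robots move one at a time so as to decrease a potential on that set.

\subsection{Attraction and repulsion}
Fix $\eta>0$ with $8\eta<\min\theta^\star_{ij}$ and $2\eta<\min q^\star_{ij}$. Let $O_i=\bigcup_jI_{ij}=\bigcup_jA_{ij}$, and let $o_i(v)$ be the measure of the part of $O_i$ within the angle $\pi/12$ of the direction $v$. Then
\begin{equation}\label{eq:o}
o_i(v)\ge\theta_{ij}/4\ge1/(2d_{ij})\quad\text{for }v\in A_{ij}.
\end{equation}
For $m_{ij}\ne0$, define the apparent position $\hat z_{ij}=m_{ij}/\norm{m_{ij}}^2$ and $\hat q_{ij}=\norm{\hat z_{ij}}^2-4\ge q_{ij}$. With $\rho(q)=\kappa(q/\eta)/q$, put
\begin{equation}\label{eq:ab}
a_i=\int_{O_i}\frac{\kappa(o_i(v)/\eta)}{o_i(v)^2}\,v\,dv,\quad
b_i=-2\!\!\sum_{j:\,m_{ij}\ne0}\!\!\rho(\hat q_{ij})\hat z_{ij}.
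\end{equation}
Integrals over the visual field also drive the flocking model of \cite{Bastien}. By Proposition \ref{prop:arcs} and \eqref{eq:o}, $a$ and $b$ are local laws, and both vanish in a neighborhood of $x^\star$.

\begin{lemma}\label{lem:V}
There are a smooth proper function $V:\MM\to[0,\infty)$ and a number $c_0$ such that
\[
\nabla_pV^\top(a+b+\zeta)<0
\]
whenever $V\ge c_0$ and $\zeta\in\RN^{2n}$ satisfies $\norm\zeta\le1$.
\end{lemma}

\begin{proof}
Put $\Delta=\max d_{ij}$ and $\mu=1/\min q_{ij}$. All constants depend only on $n$, $\eta$, and $\kappa$.

\textit{Step 1: the attraction is a perturbed consensus law.} We claim that
\begin{equation}\label{eq:cons}
a_i=\sum\nolimits_jw_{ij}z_{ij}+O(1),\qquad0\le w_{ij}\le4\pi,
\end{equation}
with $w_{ij}\ge w_0=1/(\pi n^2)$ in both directions on the edges of an MST. Take $w_{ij}=d_{ij}^{-1}\int_{I_{ij}}\kappa(o_i/\eta)o_i^{-2}dv$. The upper bound follows from \eqref{eq:o}. The remainder is bounded because $\norm{d_{ij}v-z_{ij}}\le\pi/2$ on $A_{ij}$.

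Let $\{i,j\}$ be an MST edge with $n\theta_{ij}\le\eta$. If $d_{ik}<d_{ij}$, then by \eqref{eq:lune} the side $jk$ is a longest side of the triangle $ijk$. The angle at $i$ is then at least $\pi/3$, so $A_{ik}$ stays more than $\pi/6$ away from $g_{ij}$. Hence, for $v\in A_{ij}=I_{ij}$, only arcs of length at most $\theta_{ij}$ contribute to $o_i(v)$. This gives $o_i(v)\le n\theta_{ij}\le\eta$ and $w_{ij}\ge1/(n^2d_{ij}\theta_{ij})\ge w_0$. The other MST edges have length at most $\pi n/\eta$, so raising their weights to at least $w_0$ keeps the remainder bounded.

\textit{Step 2: a symmetric Lyapunov function for consensus.} We use weighted sums of sorted coordinates, as in \cite{Hendrickx}, and smooth them by even powers, as in \cite{Molchanov}. Consider $\dot\xi_i=\sum_jw_{ij}(\xi_j-\xi_i)$ on $\RN^n$, for any weights in $[0,4\pi]$ that are at least $w_0$ in both directions on some spanning tree. These weights form a compact set. Sort the $\xi_i$ decreasingly, breaking ties arbitrarily, and let $\gamma_k$ be the $k$th gap. A tree edge leaves the set of the first $k$ indices, so the sum of $\dot\xi_i$ over this set is at most
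\begin{equation}\label{eq:cut}
-w_0\gamma_k+4\pi n^2(\gamma_1+\dots+\gamma_{k-1}).
\end{equation}
For permutations $\sigma,\sigma'$ and $\epsilon=w_0/(16\pi n^2)$, define
\[
\lambda_{\sigma\sigma'}(\xi)=\sum_{k=1}^{n-1}\epsilon^k\sum_{l\le k}\big(\xi_{\sigma(l)}-\xi_{\sigma'(l)}\big).
\]
This family of linear forms is closed under negation, and its maximum is a norm on $\RN^n$ modulo constant vectors. The maximum is attained exactly when $\sigma$ sorts $\xi$ decreasingly and $\sigma'$ increasingly. Apply \eqref{eq:cut} to $\xi$ and $-\xi$. On the unit sphere of this norm, we obtain $\lambda(\dot\xi)\le-c$ for every form with $\lambda(\xi)=1$. By compactness, there is $\vartheta\in(0,1)$ such that $\lambda(\dot\xi)\le0$ on the sphere whenever $\lambda(\xi)\ge\vartheta$. For $G=\sum_\lambda\lambda^\nu$ with $\nu$ even, it follows that $\dot G/\nu\le-c+C\vartheta^{\nu-1}$ on the sphere. Fix $\nu$ so large that this is negative. By homogeneity, $\dot G\le-cG$ everywhere.

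Now set
\[
F(p)=\Big(\int_{\norm v=1}G(v^\top p_1,\dots,v^\top p_n)\,dv\Big)^{2/\nu}.
\]
This function is invariant under rigid motions and relabeling, homogeneous of degree two, comparable to $\Delta^2$, and smooth where $\Delta>0$. Hence $\nabla F$ is globally Lipschitz and $\norm{\nabla F}\le C\Delta$. From \eqref{eq:cons}, and by exchanging $p_i$ and $p_j$, we get
\begin{equation}\label{eq:F}
\begin{gathered}
\nabla F^\top a\le-c\Delta^2+C\Delta,\\
\norm{\nabla_{p_i}F-\nabla_{p_j}F}\le Cd_{ij}.
\end{gathered}
\end{equation}

\textit{Step 3: the repulsion is a perturbed gradient.} Let $P=\sum_{i<j}\int_{q_{ij}}^\infty\rho$, so that $\nabla_{p_i}P=2\sum_j\rho(q_{ij})z_{ij}$ and $\norm{\nabla P}\le C\mu$. Clear pairs contribute equally to $b$ and to $-\nabla P$. For any other pair, Proposition \ref{prop:occ} gives $\hat q_{ij}\ge q_{ij}>\mu^{-1/2}$, where $\hat q_{ij}=\infty$ if $j$ is hidden. Thus
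\[
\norm{b+\nabla P}\le C\sqrt\mu .
\]
Grouping terms by pairs and using \eqref{eq:F} gives $|\nabla F^\top\nabla P|\le C\mu$.

Suppose $\mu\ge1/\eta$. In the graph of pairs with $q_{ij}<2\eta$, take the component of a closest pair and dilate it at unit rate about one of its members. This motion has bounded speed and decreases $P$ at rate at least $8\mu$. Hence, for every value of $\mu$, $\norm{\nabla P}^2\ge c\mu^2-C$.

\textit{Step 4.} Along $a+b+\zeta$, these estimates give
\begin{align*}
\dot F&\le-c\Delta^2+C(\Delta+\mu+\Delta\sqrt\mu),\\
\dot P&\le-c\mu^2+C(1+\mu\Delta+\mu^{3/2}).
\end{align*}
Take $V=F+\epsilon'P$, with $\epsilon'>0$ so small that $c\Delta^2+\epsilon'c\mu^2-\epsilon'C\mu\Delta$ is positive definite. The other terms have order at most $3/2$, so $\dot V<0$ for large $\Delta+\mu$. Finally, $V\to\infty$ if and only if $\Delta+\mu\to\infty$, and the sublevel sets of $\Delta+\mu$ are compact in $\MM$.
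\end{proof}

\subsection{Moves of a single robot}
By Proposition \ref{prop:arcs} and \eqref{eq:m}, $\max_j\norm{m_{kj}}=1/\min_jd_{kj}$, so robot $k$ always knows its own clearance. A \textit{move} of robot $k$ is a bounded local law in which only $u_k$ is nonzero and which vanishes whenever this clearance is below some positive threshold. Its flow exists in $\CC$ for all positive and negative times. A \textit{maneuver} is a finite composition of flow maps of moves. The maneuvers form a group of locally bi-Lipschitz homeomorphisms of $\MM$.

We now construct moves adapted to a shape $x$. Take an MST of $x$, and a neighborhood $\UU_1$ of $x$ on which its edges stay clear and its tree coordinates form a chart. Let $E_k^1,E_k^2$ be the vector fields in which only robot $k$ moves, at unit speed, along and perpendicular to its reference edge. Together, these $2n$ fields span the tangent space of $\MM$.

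By Proposition \ref{prop:rigid}, for all small $\varepsilon>0$,
\begin{equation}\label{eq:loc}
\{x':\delta_k(x',x)<3\varepsilon\text{ for all }k\}\subset\UU_1 .
\end{equation}
For small $\varepsilon$, the single condition $\delta_k(x',x)<3\varepsilon$ also bounds the clearance of robot $k$ from below. It further allows robot $k$ to compute apparent versions $\hat y_k,\hat E_k^\alpha$ of $y_k,E_k^\alpha$, by using $\hat z_{kj}$ in place of $z_{kj}$. These are correct on $\UU_1$ and may be wrong elsewhere.

Choose open boxes $\mathcal B_k$ around $y_k(x)$, with the same interval for each shared length. Take them so small that the coordinate box $\UU_0=\{y_k\in\mathcal B_k\text{ for all }k\}$ lies in $\{\max_k\delta_k(\cdot,x)<\varepsilon\}$. For $h\in C_c^\infty(\mathcal B_k)$, consider
\begin{equation}\label{eq:basic}
\kappa\big(\delta_k(\cdot,x)/\varepsilon\big)\,h(\hat y_k)\,\hat E_k^\alpha .
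\end{equation}
On $\UU_0$ this is the smooth field $h(y_k)E_k^\alpha$. It is a move provided that it vanishes at $x^\star$, and we then call it a \textit{basic move at $x$}. This holds for every $h$ if $\delta_k(x,x^\star)>0$ and $\varepsilon$ is small. For $x=x^\star$, it holds if $h(y_k^\star)=0$.

Let
\[
\MM'=\{x:\delta_k(x,x^\star)>0\text{ for all }k\}.
\]
This set is open. It contains all enlargements of the target by a factor greater than one, since these change every clearance.

\subsection{Maneuvers of the group}
A smooth vector field $X$ is \textit{attainable in} an open set $\UU\subset\MM$ if, for small $\tau>0$, there are maneuvers $\Psi_\tau$ that are smooth maps of $\MM$, equal the identity outside a fixed compact subset of $\UU$, and satisfy
\[
\norm{\Psi_\tau-\id-\tau X}_{C^1}=o(\tau).
\]
Sums and positive multiples of attainable fields are attainable, by composing the maneuvers and rescaling $\tau$.

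Call an iterated Lie bracket of basic moves at $x$ \textit{full} if it contains a move of every robot. We compute it on $\UU_0$, where it has compact support, and extend it by zero.

\begin{lemma}\label{lem:full}
Every linear combination of full brackets is attainable in $\UU_0$. If all the moves involved vanish at $x$, the maneuvers fix $x$.
\end{lemma}

\begin{proof}
A sign can be absorbed in one of the moves, so it suffices to treat one full bracket, with $l$ entries. Let $\Gamma_t$ be the corresponding commutator of the time-$t$ flows of the moves \eqref{eq:basic} on all of $\MM$. Choose compact sets $\mathcal S_k\subset\mathcal B_k$ whose interiors contain the supports of the functions $h$ used by robot $k$. Then $\mathcal K=\{y_k\in\mathcal S_k\text{ for all }k\}$ is a compact subset of $\UU_0$.

Let $x'\notin\mathcal K$. By \eqref{eq:loc}, there is a robot $k$ for which either $\delta_k(x',x)\ge3\varepsilon$ or $\hat y_k\notin\mathcal S_k$. In both cases its view is separated from the supports of its moves by a positive distance independent of $x'$. The path that executes $\Gamma_t$ from $x'$ has length $O(t)$ in $\CC$, uniformly in $x'$. By Proposition \ref{prop:arcs}, robot $k$ therefore never moves along this path when $t$ is small. An iterated commutator is the identity as soon as one of its entries is replaced by the identity. Hence $\Gamma_t(x')=x'$.

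Paths starting near $\mathcal K$ stay in $\UU_0$, where all the moves are smooth. By (F1), $\Psi_\tau=\Gamma_{\tau^{1/l}}$ has the required expansion. The last claim is immediate.
\end{proof}

Thus wrong readings cause no net displacement. The next two lemmas show that enough fields remain.

\begin{lemma}\label{lem:desc}
Let $x\ne x^\star$, and let $f$ be smooth on an open neighborhood $\UU$ of $x$, with $df(x)\ne0$. There is a field $X$, attainable in $\UU$, with $Xf\le0$ on $\UU$ and $Xf(x)<0$.
\end{lemma}

\begin{proof}
Assume first that $x\in\MM'$. Choose $E=\pm E_k^\alpha$ and $\UU_0\subset\UU$ such that $Ef<0$ on $\UU_0$. For a subtree $S$ of the MST, let $\mathcal A_S$ be the span of the products $\prod_{k\in S}h_k(y_k)$ with $h_k\in C_c^\infty(\mathcal B_k)$. This space is closed under multiplication by smooth functions of any $y_k$, $k\in S$. Let $\mathcal L_S$ be the span, on $\UU_0$, of the brackets of basic moves that contain every robot of $S$; a single move counts as a bracket. We prove
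\begin{equation}\label{eq:claim}
\mathcal A_SE_k^\alpha\subset\mathcal L_S\qquad(k\in S,\ \alpha=1,2)
\end{equation}
by growing $S$ from one vertex that is not a leaf, for which \eqref{eq:claim} is trivial. The tool is the identity
\begin{equation}\label{eq:id}
[X,\varphi Y]-[\varphi X,Y]=(X\varphi)Y+(Y\varphi)X,
\end{equation}
which serves a similar purpose in \cite{Kaliman}.

Let $S'=S\cup\{j\}$, where $j$ is adjacent to $i\in S$. Let $R$ be the unit motion of robot $i$ directly away from $j$, and $W$ a unit motion of robot $j$ perpendicular to this edge. They are combinations of the $E_i^\alpha$ and of the $E_j^\alpha$, with coefficients depending on $y_i$ and on $y_j$, respectively. We have $Rd_{ij}=1$ and $Wd_{ij}=0$. Use \eqref{eq:id} with $\varphi=d_{ij}$, $X=hR$, and $Y=h'(y_j)W$, where $h\in\mathcal A_S$ and $h'\in C_c^\infty(\mathcal B_j)$. As $d_{ij}$ occurs in both $y_i$ and $y_j$, the left side lies in $\mathcal L_{S'}$. The right side is $hh'W$. Hence $\mathcal A_{S'}W\subset\mathcal L_{S'}$.

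This property spreads along the tree. Suppose that $\mathcal A_{S'}Z\subset\mathcal L_{S'}$, that $\varphi$ is a component of $y_k$ with $k\in S'$, and that $Z\varphi$ is a nowhere vanishing function of $y_k$. Given $h\in\mathcal A_{S'}$, choose $h'\in C_c^\infty(\mathcal B_k)$ with $h'(y_k)h=h$. Then \eqref{eq:id}, with $X=hZ$ and $Y=h'E_k^\alpha$, gives
\[
h\,(Z\varphi)E_k^\alpha+h\,(E_k^\alpha\varphi)Z\in\mathcal L_{S'} .
\]
Since $E_k^\alpha\varphi$ is a function of $y_k$, the second term lies in $\mathcal L_{S'}$. Replacing $h$ by $h/Z\varphi$ yields $\mathcal A_{S'}E_k^\alpha\subset\mathcal L_{S'}$.

Apply this first with $Z=W$, $k=i$, and an angle $\varphi$ at $i$ that involves the edge $\{i,j\}$. Such an angle exists because $i$ is not a leaf, and $W\varphi=\pm1/d_{ij}$. Then pass from each treated vertex $k'$ to its neighbors $k$ in $S'$, taking for $Z$ the unit motion of $k'$ away from $k$, and $\varphi=d_{kk'}$. This proves \eqref{eq:claim} for $S'$.

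When $S$ is the whole tree, take $h_k\ge0$ with $h_k(y_k(x))>0$. By \eqref{eq:claim} and Lemma \ref{lem:full}, $X=(\prod_kh_k)E$ is as required.

Now let $x\notin\MM'$. By Proposition \ref{prop:rigid}, some robot does not have its target view. Hence an MST edge $\{i,j\}$ has $\delta_i(x,x^\star)>0=\delta_j(x,x^\star)$. Run, for a short time, a move of robot $i$ that equals $R$ near $x$. This changes $\norm{m_{ji}}=1/d_{ij}$, so $j$ loses its target view, and by continuity no robot gains its target view. Repeating this gives a maneuver $\Gamma$ that is a smooth diffeomorphism near $x$ and satisfies $\Gamma(x)\in\MM'$. Apply the first case to $f\circ\Gamma^{-1}$ in a small neighborhood of $\Gamma(x)$, and use the maneuvers $\Gamma^{-1}\circ\Psi_\tau\circ\Gamma$.
\end{proof}

\begin{lemma}\label{lem:lin}
Let $x\in\MM'\cup\{x^\star\}$, let $\UU$ be an open neighborhood of $x$, and let $Q\in\RN^{N\times N}$ have trace zero. There is a field $X$ with $X(x)=0$ and $DX(x)=Q$ that is attainable in $\UU$ by maneuvers fixing $x$.
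\end{lemma}

\begin{proof}
Take $\UU_0\subset\UU$ and use the basic moves with $h(y_k(x))=0$. Let $\mathcal V_k$ be the span of the columns $E_k^\alpha(x)$, and $\Omega_k$ the span of the rows of $Dy_k(x)$. The Jacobians at $x$ of these moves of robot $k$ span all matrices $v\omega$ with $v\in\mathcal V_k$ and $\omega\in\Omega_k$. The Jacobian of a bracket is, up to sign, the commutator of the Jacobians. Let $\mathfrak l$ be the matrix Lie algebra generated by all these Jacobians.

Suppose that a row $\omega$ satisfies $\mathcal V_i\,\omega\subset\mathfrak l$, and let $j$ be a tree neighbor of $i$. The differential $\ell$ of $d_{ij}$ lies in $\Omega_i\cap\Omega_j$, and the radial motion $R\in\mathcal V_i$ satisfies $\ell R=1$. For $v\in\mathcal V_j$,
\[
v\omega=[v\ell,R\omega]+(\omega v)R\ell\in\mathfrak l .
\]
Since the tree is connected, $\mathcal V_j\Omega_i\subset\mathfrak l$ for all $i,j$. The $\mathcal V_j$ span all columns and the $\Omega_i$ span all rows, so $\mathfrak l=\mathfrak{gl}_N$.

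The brackets that contain robot $k$ span an ideal $\mathfrak i_k$ of $\mathfrak{gl}_N$. It contains a matrix of rank one, hence it contains $\mathfrak{sl}_N$. Because $[\mathfrak{sl}_N,\mathfrak{sl}_N]=\mathfrak{sl}_N$, we get $\mathfrak{sl}_N\subset[\mathfrak i_1,[\mathfrak i_2,\dots,[\mathfrak i_{n-1},\mathfrak i_n]\dots]]$. Thus $Q$ is the Jacobian of a combination of full brackets, and Lemma \ref{lem:full} applies.
\end{proof}

\subsection{Potential function}
We use a navigation function in the spirit of \cite{Koditschek}. It serves only in the design and is never evaluated by the robots.

\begin{lemma}\label{lem:f}
There is a proper Morse function $f:\MM\to[0,\infty)$ that equals $\norm{x-x^\star}^2$ near $x^\star$ and equals $V$ outside a compact set. Its critical points other than $x^\star$ are finitely many saddles. They lie in $\MM'$, and $a=b=0$ near each of them.
\end{lemma}

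\begin{proof}
Fix $c_1>\max\{c_0,V(x^\star)\}$. By Lemma \ref{lem:V}, $V$ is proper and has no critical points in $\{V\ge c_1\}$. Hence $\{V\le c_1\}$ is a compact manifold with nonempty boundary and a deformation retract of $\MM$, so it is connected. Remove a small open ball around $x^\star$ and apply (F2) to the remainder $\mathcal W$. After rescaling, and an adjustment in collars of the boundary, the resulting function joins smoothly with $\norm{x-x^\star}^2$ inside and with $V$ outside.

The set $\MM'$ accumulates at $x^\star$. So, if the ball is small, the interior of $\mathcal W$ contains a nonempty open subset of $\MM'$ on which $a=b=0$. This interior is connected and has dimension at least three. A diffeomorphism with compact support in it therefore carries all the saddles into that subset.
\end{proof}

\subsection{Closed-loop system}
Lemma \ref{lem:lin} gives only Jacobians of trace zero, so one more term is needed at the target. Choose an MST edge $\{i,j\}$ of $x^\star$ as the reference edge of $i$, and let $R$ and $\ell$ be as above. Let $\zeta$ be a basic move of robot $i$ at $x^\star$ that equals $-(d_{ij}-d_{ij}^\star)R$ near $x^\star$. Take its support so small that $\norm\zeta\le1$ and that $\zeta=0$ near the saddles, which is possible because they lie in $\MM'$. The static part of our law is
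\[
B=a+b+\zeta .
\]
By Lemma \ref{lem:V}, its flow $\phi_t$ exists in $\CC$ for all $t\ge0$. The field $B$ is smooth near the critical points of $f$, and $DB(x^\star)=-R\ell$ has trace $-1$.

\begin{theorem}\label{thm:main}
Consider $n\ge3$ opaque unit disks with dynamics \eqref{eq:dyn} and the measurements of Section \ref{sec:setup}. For every $p^\star\in\CC$ there is a periodic law with the following properties, for every initial time $t_0$.
\begin{enumerate}
\item For every $p(t_0)\in\CC$, the solution exists for all $t\ge t_0$ and $\inf_{t\ge t_0}\min_{i\ne j}d_{ij}(t)>2$.
\item There are $C,\gamma>0$ and a neighborhood of $x^\star$, independent of $t_0$, from which
\[
\norm{x(t)-x^\star}\le Ce^{-\gamma(t-t_0)}\norm{x(t_0)-x^\star}.
\]
\item For $p(t_0)$ in an open subset of $\CC$ of full Lebesgue measure, $p(t)$ converges exponentially to a translated and rotated copy of $p^\star$. In particular, $\theta_{ij}(t)\to\theta_{ij}^\star$ exponentially for all pairs.
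\end{enumerate}
\end{theorem}

\begin{proof}
\textit{First}, we construct an attainable field $X$ such that $f$ decreases along $B+X$. Apply Lemma \ref{lem:lin} in disjoint neighborhoods of the critical points. At $x^\star$, take $Q=-I_N/N-DB(x^\star)$. At a saddle $s$, let the positive and negative eigenspaces of the Hessian have dimensions $n_+$ and $n_-$, and let $Q_s$ act on them as $-1/n_+$ and $1/n_-$. All these matrices have trace zero. The sum $X_0$ of the resulting fields satisfies
\begin{equation}\label{eq:quad}
(B+X_0)f\le-c\norm{x-s}^2
\end{equation}
near every critical point $s$, including $x^\star$. Outside a compact set, $(B+X_0)f=BV<0$. Hence the noncritical points at which $(B+X_0)f\ge0$ form a compact set.

By Lemma \ref{lem:desc}, this set is covered by finitely many sets $\{X_lf<0\}$, where $X_lf\le0$ everywhere and $X_l$ is attainable in the complement of the critical points. For large $K$, the field $X=X_0+K\sum_lX_l$ satisfies $(B+X)f<0$ at every noncritical point. It agrees with $X_0$ near the critical points, and its maneuvers $\Psi_\tau$ fix them.

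\textit{Next}, let $\Phi_\tau=\Psi_\tau\circ\phi_\tau$. We show that, for small $\tau$,
\begin{equation}\label{eq:dec}
f(\Phi_\tau(x))<f(x)\quad\text{at every noncritical }x.
\end{equation}
Choose $c_2$ such that $Bf<0$ and $\Psi_\tau=\id$ on $\{f\ge c_2\}$. Both $\phi_\tau$ and $\Psi_\tau$ map $\{f\le c_2\}$ into itself, and \eqref{eq:dec} follows whenever $f(x)>c_2$. On the compact set $\{f\le c_2\}$ we have, uniformly,
\[
\Phi_\tau=\id+\tau(B+X)+o(\tau).
\]
In a fixed neighborhood of a critical point $s$, this expansion holds in $C^1$ and its remainder vanishes at $s$. There,
\[
f(\Phi_\tau(x))-f(x)=\tau(B+X)f(x)+o(\tau)\norm{x-s}^2,
\]
and \eqref{eq:quad} gives \eqref{eq:dec}. On the rest of $\{f\le c_2\}$, we have $(B+X)f\le-c$, so \eqref{eq:dec} holds there too.

Moreover, $D\Phi_\tau(x^\star)=(1-\tau/N)I_N+o(\tau)$, and $D\Phi_\tau(s)=I_N+\tau Q_s+o(\tau)$ at each saddle. Fix $\tau$ so small that \eqref{eq:dec} holds, that $\Phi=\Phi_\tau$ is a contraction near $x^\star$, and that each saddle is a hyperbolic fixed point with an expanding direction.

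By \eqref{eq:dec}, each orbit of $\Phi$ stays in a compact sublevel set of $f$, and its limit points are critical. These are finitely many fixed points, so the orbit converges to one of them. An orbit that converges to a saddle eventually lies in its local stable manifold, which is a null set. The map $\Phi$ is injective and locally bi-Lipschitz, so preimages of null sets are null. The basin of $x^\star$ is therefore open and has full measure.

\textit{Finally}, we realize $\Phi$ as a period map. It is a composition of the flows of finitely many local laws $u^1=B,u^2,\dots,u^L$ for times $t_1=\tau,t_2,\dots,t_L$, where $u^2,\dots,u^L$ are moves. Let $\psi_l\ge0$ be smooth and $1$-periodic, with mean one and support in $((l-1)/L,l/L)$ modulo one. Robot $i$ applies
\begin{equation}\label{eq:law}
u_i(t)=\sum_{l=1}^Lt_l\,\psi_l(t)\,u_i^l\big(m_i(t)\big).
\end{equation}
Each of these flows exists and stays in $\CC$, and the period map on $\MM$ is $\Phi$. Its orbits have compact closure, so the same is true of the trajectories $x(t)$. This proves 1).

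The closed-loop field vanishes at $x^\star$ and is Lipschitz near it, uniformly in $t$. Gronwall's inequality within a period and the contraction property of $\Phi$ give 2).

The transition map from $t_0$ to the next integer time is injective and locally bi-Lipschitz. Hence $x(t)\to x^\star$ on an open set of full measure, and by 2) the convergence is exponential. Since $\norm{\dot p}\le C\norm{x-x^\star}$ near $x^\star$, the positions converge exponentially as well. This proves 3).
\end{proof}

The same construction applies to the sensing model of \cite{Chan}, where it replaces minimal and infinitesimal rigidity by connectivity.

\begin{corollary}
Let $\mathcal G$ be a connected graph on $n\ge3$ vertices. Suppose that each robot measures the unobstructed tangent bearings of its neighbors in $\mathcal G$ and nothing else. Then Theorem \ref{thm:main} holds if the condition $d_{ij}>2$ in $\CC$, and the statements on $d_{ij}$ and $\theta_{ij}$, are restricted to the edges of $\mathcal G$.
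\end{corollary}

\begin{proof}
Label the robots so that $\{1,2\}$ is an edge. The new $\MM$ is again a connected open subset of $\RN^N$. The views consist of the vectors $z_{ij}/d_{ij}^2$ for the edges, and are Lipschitz. Use one fixed spanning tree of $\mathcal G$ in place of every MST; Proposition \ref{prop:rigid} is then immediate. Define $\eta$, $b$, $P$, $\mu$, and the clearances using edges only, so that $b=-\nabla P$. Take $a_i=\sum_j\kappa(\theta_{ij}/\eta)z_{ij}$, summed over the neighbors. This field vanishes near $x^\star$ and satisfies Step 1 of Lemma \ref{lem:V}, because long edges have weight one. The remaining arguments are unchanged.
\end{proof}

\subsection{The exceptional set}
The starts excluded in Theorem \ref{thm:main} are those attracted to the saddles. Some starts must be excluded, by a topological obstruction of the kind described in \cite{Bhat}.

\begin{proposition}
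No feedback that is continuous in $t$ and locally Lipschitz in $p$, even a centralized one, satisfies 1) and 2) of Theorem \ref{thm:main} and makes $x(t)\to x^\star$ from every start in $\CC$.
\end{proposition}

\begin{proof}
Take a loop of initial configurations in which robot $3$ travels once around all the others. The angle from $z_{12}$ to $z_{13}$ winds once along this loop, and the flow preserves the winding number. By convergence, 2), and compactness, the image of the loop eventually lies in an arbitrarily small neighborhood of $x^\star$. There the winding number is zero, a contradiction.
\end{proof}

\begin{remark}
The law \eqref{eq:law} is designed offline from $p^\star$, and its design uses compactness. We obtain no bound on the number $L$ of time slots or on the speeds. The analysis assumes exact measurements and synchronized clocks.
\end{remark}

\section{EXAMPLES}\label{sec:ex}
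\subsection{A target without a visible rigid graph}
Let $p_i^\star=(i\,d,0)$ with any $d>2$. Seen from robot $i$, the arc of every non-adjacent robot lies in the interior of the arc of an adjacent one. This persists under small perturbations. Hence there is an open set of targets at which only $n-1<2n-3$ pairs see each other at all. With opaque robots, the theorem of \cite{Chan} applies to none of these targets, whichever graph is chosen. Theorem \ref{thm:main} covers all of them, including from starts at which the robots are in the wrong order.

\subsection{A misleading view}
Let $p_1=0$ and $p_2=(3,0)$, and place $p_3$ at distance $10$ from $p_1$ on a tangent ray from $p_1$ to $\mathcal D_2$. Robot $1$ sees half of $A_{13}$, so
\[
\norm{\hat z_{13}}=1/\sin\big(\tfrac12\arcsin0.1\big)\approx19.97 .
\]
Its view would be the same if robot $3$ really stood at $\hat z_{13}$. The view of robot $2$, whose MST edges are clear, distinguishes the two shapes. A full commutator built at one of them, with small $\varepsilon$, thus leaves the other unchanged, although robot $1$ cannot tell them apart.

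\section{CONCLUSIONS}\label{sec:con}
Three or more labeled opaque disks of equal, known radius that share a clock and a sense of rotation can be brought to any collision-free formation from almost every collision-free start. A memoryless periodic law based on visible silhouettes achieves this exponentially and without any collision. We do not know whether a time-invariant law can do the same, or whether the number of time slots can be polynomial in $n$. Unequal radii, for which Proposition \ref{prop:occ} is not available, also remain open.

\end{document}
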